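# Selection rules and exponentially many replica-symmetry breaking transitions in the ground-state large deviations of spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacroix-A-Chez-Toine, Fyodorov and Le Doussal proposed a variational formula for the large deviation function (LDF) of the ground-state energy of a spherical spin glass. For the covariances they analysed, it has at most one replica-symmetry breaking (RSB) transition. We determine which sequences of finite-step RSB phases the formula can produce below the typical energy, for covariances with radius of convergence larger than one. As the energy decreases, the number of RSB steps can rise or fall, but between adjacent finite-step phases it changes by exactly one. Replica symmetry is eventually restored, and is never lost again. Conversely, every finite sequence of integers obeying these rules occurs in a zero-field polynomial model arbitrarily close to the 2-spin model. We also construct zero-field models of degree $2n+3$ whose LDF has $2^n-1$ second-order transitions. For all these examples we prove that the formula gives the true LDF below the typical energy.

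## I. Introduction

### A. Model

Random functions of many variables are the usual testing ground for theories of glassy optimisation. Among them, the spherical spin glass allows the most explicit analysis. Its energy is a centred Gaussian field on the sphere $\mathbf x^2=N$ in $\mathbb R^N$, with

$$
\mathbb E\,H(\mathbf x)H(\mathbf y)=Nf\Big(\frac{\mathbf x\cdot\mathbf y}{N}\Big),\qquad f(q)=\Gamma q+\sum_{r\ge2}g_rq^r. \tag{1}
$$

We call $f$ a *mixture* if $\Gamma,g_r\ge0$, some $g_r$ is positive, and the radius of convergence exceeds one. The coefficient $\Gamma$ is the variance of a random field. We study the ground-state energy $e_{\min}=N^{-1}\min H$.

### B. Typical ground-state energy

For $s\ge0$, let $\mathcal C_s$ be the set of continuous, non-negative, concave functions on $[0,1]$ with slope at most $-s$. Each can be written uniquely as

$$
L(q)=v+s(1-q)+\int_{[0,1)}(1-q\vee r)\,\mu(dr),\qquad v\ge0,\quad\mu\ge0, \tag{2}
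$$

where $q\vee r=\max(q,r)$. The Parisi function is $z=-L'$. Set

$$
\mathcal Q(L)=\frac12\Big[\Gamma L(0)+\int_0^1\Big(f''L+\frac1L\Big)dq\Big],\qquad V(s)=\min_{\mathcal C_s}\mathcal Q. \tag{3}
$$

The typical energy is $e_{\rm typ}=-V(0)$. This zero-temperature form of the Crisanti–Sommers formula [1] was proved by Chen and Sen [2] and by Jagannath and Tobasco [3], who also recast it as an obstacle problem.

The complexity of the minimiser is limited by the number of sign changes of the Schwarzian derivative of $f'$ [4]. Two-step RSB was established in [5], and RSB of arbitrary depth is the subject of [6]. We claim no novelty for the existence of a single phase with many steps.

### C. Large deviations and aim of the paper

Let $\phi_N(s)=N^{-1}\ln\mathbb E\,e^{-Nse_{\min}}$. Following work on the 2-spin model [7,8], Lacroix-A-Chez-Toine, Fyodorov and Le Doussal [9] computed its limit with replicas. For $s>0$, an integration by parts puts their result in the form

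$$
\phi(s)=sV(s). \tag{4}
$$

The corresponding prediction for $e<e_{\rm typ}$ is

$$
\lim_{N\to\infty}-\frac1N\ln\mathbb P(e_{\min}\le e)=\mathcal L(e):=\sup_{s>0}\,[-se-\phi(s)]. \tag{5}
$$

Huang and Sellke [10] proved (5) for zero-field models whose typical ground state is one-step RSB. In that case the whole LDF is replica symmetric (RS). They also showed that in zero field the speed-$N$ LDF is infinite above $e_{\rm typ}$. The Ising analogue of (5) was proved in [11], building on [12].

A central finding of [9] is that the degree of symmetry breaking depends on the energy. The analysis there assumes that the Schwarzian derivative has constant sign. It yields an RS branch at low energy, joined to at most one branch with one-step or full RSB. Other mixtures are left open.

We ask how much of this picture holds in general. The RS branch is always a half-line. It is also a general law that RSB steps are gained or lost one at a time. The number of transitions, however, can be exponential in the degree of $f$. We know of no earlier result on either of the last two points.

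Section II states the results, Section III derives the selection rules, and Section IV discusses open questions. Appendix A treats the variational problem. Appendices B and C construct the examples, and Appendix D proves (5) for them.

## II. Main results

### A. The phase sequence

To a function (2) with $v>0$ we associate

$$
h(q)=\int_q^1\Big(f'(r)-\int_0^rL^{-2}\Big)dr. \tag{6}
$$

Thus $h''=L^{-2}-f''$, $h'(0)=-\Gamma$ and $h(1)=0$. The following facts are proved in Appendix A.

**Proposition 1.** *Let $f$ be a mixture.*

*(a) For each $s\ge0$ the minimiser $L_s$ in (3) is unique. It is characterised by $v>0$ and*

$$
h'(1)=0,\qquad h\ge0\ \text{ on }[0,1],\qquad h=0\ \text{ on }\operatorname{supp}\mu. \tag{7}
$$

*(b) The associated $h_s$ and $\mu_s$ are continuous in $s$, uniformly on $[0,1]$ and vaguely on $(0,1)$ respectively. The function $V$ is convex, and*

$$
V(s)=\int_0^1\frac{dq}{L_s}+\frac s2h_s(0),\qquad V'(s)=\frac12h_s(0). \tag{8}
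$$

*(c) For large $s$, $\mu_s=0$ and $h_s(0)>0$. If $\mu_s=0$, then $\mu_{s'}=0$ for all $s'>s$.*

*(d) Suppose that $\mu_s,\mu_{s'}$ have finite support and that $h_s,h_{s'}$ have a common zero $a\in(0,1)$. Then $L_s=L_{s'}$ on $[a,1]$.*

Let $s_0=\inf\{s:h_s(0)>0\}$. By (b), the relation $e=-\phi'(s)$ is a decreasing bijection from $(s_0,\infty)$ onto $(-\infty,e_{\rm typ})$. For $s>s_0$, define the *level*

$$
k(s)=\#\operatorname{supp}\mu_s\in\{0,1,2,\dots,\infty\}.
$$

Level $0$ is RS, and a finite level $k$ is $k$-step RSB. At a finite level we denote the atoms by $q_1<\dots<q_k$ and put $q_0=0$, $q_{k+1}=1$. The value of $z$ on the *gap* $(q_i,q_{i+1})$ is $z_i$, so $z_0=s$. Our $q_1,z_1$ are called $q_0,m_0$ in [9].

A *phase* is a maximal open interval on which the level is constant. The *phase sequence* lists the levels of the phases in order of decreasing energy, omitting immediate repetitions.

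### B. Selection rules for a general mixture

**Theorem 2.** *For every mixture, the variational problem (3) has the following properties.*

*(i) The level is locally constant outside a finite set. The phase sequence ends with $0$ and contains no other $0$.*

*(ii) Consecutive finite entries of the phase sequence differ by exactly one.*

*(iii) Suppose that $(f'')^{-1/2}$ is not affine. For all but finitely many $s$ with $1\le k(s)<\infty$,*

$$
(-1)^{i-1}\frac{dq_i}{ds}>0,\qquad(-1)^i\frac{dz_i}{ds}>0,\qquad1\le i\le k(s). \tag{9}
$$

Rule (ii) needs no genericity assumption. For example, no tuning of the couplings places a two-step phase next to the RS phase below $e_{\rm typ}$. The mixtures excluded in (iii) are the two marginal families of [9], the 2-spin and logarithmic models.

### C. Every allowed sequence occurs

**Theorem 3.** *Let $k_1,\dots,k_M$ be integers with $k_M=0$, and with $k_j\ge1$ and $|k_{j+1}-k_j|=1$ for $j<M$. Some polynomial mixture with $\Gamma=0$ has phase sequence $k_1,\dots,k_M$. It can be chosen so that:*

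1. *its coefficients are arbitrarily close to those of $q^2/2$;*
2. *the limit (5) holds for every $e<e_{\rm typ}$;*
3. *on $(-\infty,e_{\rm typ})$ the LDF is $C^1$, and it is analytic except at the $M-1$ transitions, where $\mathcal L''$ jumps.*

Theorems 2 and 3 classify the phase sequences with finite entries. In particular, a deeper ground state can need arbitrarily many more RSB steps than a shallower one.

### D. Exponentially many transitions

**Theorem 4.** *For every $n\ge1$ there is a mixture of degree $2n+3$, with $\Gamma=0$, whose phase sequence has $2^n$ entries, all at most $n$. It has properties 1–3 of Theorem 3, so its true LDF has exactly $2^n-1$ singular points below $e_{\rm typ}$.*

In these models the Parisi function can jump near any of $n$ fixed overlaps. As the energy decreases, the set of jumps runs through all $2^n$ subsets. For $n=3$ the degree is nine, and the sequence is $1,2,3,2,1,2,1,0$.

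## III. Derivation of the selection rules

### A. An oscillation lemma

Changing $s$ perturbs the solution at $q=0$. The response changes sign at each atom, much as for cubic splines [13].

**Lemma 5.** *Let $0=q_0<q_1<\dots<q_{k+1}=1$ with $k\ge1$, and let $\rho>0$ be continuous. Let $w\in C^1[0,1]$ satisfy $w''=\rho\kappa$ on each gap, where $\kappa$ is affine on each gap and has slope $1$ on $(0,q_1)$. Suppose that $w'(0)=w(1)=w'(1)=0$ and that*

$$
w(q_i)=0,\qquad\kappa(q_i^+)-\kappa(q_i^-)=K_iw'(q_i),\qquad K_i\ge0\qquad(1\le i\le k).
$$

*Then $(-1)^iw>0$ and $(-1)^i\kappa'>0$ on $(q_i,q_{i+1})$ for $0\le i\le k$. Moreover $(-1)^iw'(q_i)>0$ for $1\le i\le k$.*

*Proof.* Consider a gap $(a,b)$ other than the first, on which $w\not\equiv0$. We claim that

$$
w'(b)\le0\le\kappa(b^-)\quad\Longrightarrow\quad w>0,\ \ \kappa'>0\ \text{ on }(a,b),\qquad\kappa(a^+)<0<w'(a). \tag{10}
$$

If $\kappa(a^+)\ge0$, then $w$ is convex, and $w(a)=w(b)=0$ with $w'(b)\le0$ forces $w\equiv0$. Hence $\kappa(a^+)<0$ and $\kappa'>0$. So $w$ is strictly concave up to some $c\in(a,b]$ and strictly convex afterwards. Convexity gives $w>0$ on $[c,b)$, and concavity gives the rest of (10).

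If $w'(b)=\kappa(b^-)=0$, then (10) would apply to both $w$ and $-w$. In that case $w$ must therefore vanish on the gap.

Now proceed from right to left. Since $w'(1)=0$, the hypothesis of (10) holds on the last gap for $w$ or for $-w$. The conclusion and the jump condition give $\kappa(a^-)<0<w'(a)$, which is the hypothesis for the opposite sign on the next gap. Using only the jump conditions to the right of $q_i$, we obtain

$$
\text{either}\quad w'(q_i)\ne0\quad\text{or}\quad w\equiv0\ \text{ on }[q_i,1]. \tag{11}
$$

At the end of the induction, $w'(q_1)$ and $\kappa(q_1^-)$ either both vanish or have strictly opposite signs. If $\kappa(q_1^-)\le0$, then $\kappa<0$ on the first gap, so $w'(q_1)<0$. This fits neither alternative.

Hence $w'(q_1)<0<\kappa(q_1^-)$, which fixes all the signs to the right of $q_1$. On the first gap, $w'$ starts at $0$, decreases, and then increases to a negative value. Thus $w>0$ there. ∎

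### B. Motion of the steps within a phase

Put $\ell=(f'')^{-1/2}$, so that $h''$ has the sign of $\ell-L$. We first bound the finite levels, following [4].

On a gap other than the first, $h$ and $h'$ vanish at both ends. Unless $h\equiv0$ there, $\ell-L$ takes the signs $+,-,+$ in this order. Since $L$ is affine on the gap, $\ell''>0$ somewhere in it.

If $\ell$ is affine, it follows that $L=\ell$ on $[q_1,1]$. Every finite level is then at most one, which gives (ii) in this case.

If $\ell$ is not affine, analyticity rules out $h\equiv0$ on a gap. Across two consecutive gaps beyond $q_1$, the function $\ell-L$ takes the signs $-,+,-$. Since $L$ is concave, $\ell''<0$ somewhere in their union. Each such pair of gaps therefore contains a zero of $\ell''$. These are zeros of $3(f''')^2-2f''f''''$, which is analytic on $[0,1]$ and not identically zero. So the finite levels are bounded.

We next use the o-minimality of $\mathbb R_{\rm an,exp}$ [14]. It concerns first-order formulas built from polynomials, logarithms and analytic functions restricted to compact intervals. A subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals. A function of one variable so defined is $C^1$ outside a finite set.

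For fixed finite $k$, condition (7) is such a formula in $(s,v,q_i,z_i)$, and it determines $v,q_i,z_i$ from $s$. With the bound on finite levels and Proposition 1(c), this proves (i).

Assume from now on that $\ell$ is not affine. After removing finitely many values of $s$, we may work on an interval where all parameters are $C^1$, and each $h''(q_i)$ is either positive or identically zero. Write a dot for $d/ds$, and put

$$
w=\partial_sh_s,\qquad\kappa=-\partial_sL_s,\qquad m_i=z_i-z_{i-1}>0.
$$

Then $w''=2\kappa/L^3$, and $\kappa'=\dot z_i$ on $(q_i,q_{i+1})$. Differentiating (2) and the identities $h(q_i)=h'(q_i)=0$ gives

$$
w(q_i)=0,\qquad w'(q_i)=-h''(q_i)\dot q_i,\qquad\kappa(q_i^+)-\kappa(q_i^-)=-m_i\dot q_i. \tag{12}
$$

The boundary conditions of Lemma 5 follow from (6) and (7). We check its jump conditions from right to left.

- If $h''(q_i)>0$, take $K_i=m_i/h''(q_i)$.
- If $h''(q_i)\equiv0$, then $w'(q_i)=0$, so $w\equiv0$ on $[q_i,1]$ by (11). On $(q_i,q_{i+1})$, $L$ is then an affine function independent of $s$. The point $q_i(s)$ lies in the discrete set where this function equals $\ell$. Hence $\dot q_i=0$, and we may take $K_i=0$.

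Lemma 5 now applies. It gives $w'(q_i)\ne0$, so the second case never occurs, and (12) gives (9). This proves (iii).

### C. Passing through a transition

Let the level have finite values $k_-$ just below $s_*>s_0$ and $k_+$ just above. By Proposition 1(c), we may assume $k_-\ge1$.

By continuity, $\mu_{s_*}$ has finitely many atoms. The function $h_{s_*}$ is analytic and not identically zero on each closed gap. It therefore has finitely many zeros $\zeta_1<\dots<\zeta_J$ in $(0,1)$. Put $\zeta_{J+1}=1$, and call $\zeta_j$ *heavy* if it is an atom of $\mu_{s_*}$.

Parametrise each side by $\tau=|s-s_*|$. By (9), each atom is strictly monotone for small $\tau$. As $\tau\downarrow0$ it tends to a zero of $h_{s_*}$, hence to some $\zeta_j$. Label it $(j,\leftarrow)$ or $(j,\rightarrow)$ according as it lies to the left or right of $\zeta_j$. Three facts constrain the labels.

1. *The arrows alternate.* By (9), they start with $\rightarrow$ on the side $+$ and with $\leftarrow$ on the side $-$. In particular, no label is repeated on either side.
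2. *If $(j,\rightarrow)$ occurs, then $\zeta_j$ is heavy.* Indeed, by (9) the mass of this atom increases as $\tau\downarrow0$. By continuity, each heavy point is the limit of at least one atom on each side.
3. *No $\zeta_j$ stays inside a gap that follows an atom $\rightarrow$, or inside the first gap on the side $-$.* On these gaps Lemma 5 gives $\partial_\tau h<0$, which would make $h(\zeta_j)$ negative.

For $1\le j\le J$, let $\chi_j^\pm=1$ if $(j,\rightarrow)$ occurs on the side $\pm$, and $\chi_j^\pm=0$ otherwise. Put $\chi_0^-=1$ and $\chi_0^+=0$. By facts 1 and 3, the label $(j,\leftarrow)$ with $j\le J$ occurs exactly when $\chi_{j-1}^\pm=1$. The number of atoms tending to $\zeta_j$ is therefore $\chi_{j-1}^\pm+\chi_j^\pm$.

Suppose that $\chi^+$ and $\chi^-$ disagree at both $j-1$ and $j$. The numbers of atoms tending to $\zeta_j$ on the two sides then add up to two. One side has $(j,\rightarrow)$, so $\zeta_j$ is heavy, and each side has exactly one such atom.

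If $\chi^+$ and $\chi^-$ disagree at every index, each side thus has $J$ atoms, together with at most one tending to $1$. Hence $|k_+-k_-|\le1$.

Otherwise let $j\ge1$ be the first index at which they agree. There are $j-1+\chi_{j-1}^\pm$ atoms to the left of $\zeta_j$, and these two numbers differ by one. It remains to show that the numbers to the right are equal.

The first atom to the right of $\zeta_j$, if there is one, has arrow $\rightarrow$. If $\chi_j^\pm=1$, it is $(j,\rightarrow)$ on both sides. If $\chi_j^\pm=0$, fact 2 shows that it exists exactly when there is a heavy point beyond $\zeta_j$, and that it tends to the first such point.

So either neither side has such an atom, or on both sides it tends to the same point from the right. In the second case we can choose $s_-<s_*<s_+$ at which the two atoms have the same position. By Proposition 1(d), the two solutions coincide to the right of that position. This proves (ii). ∎

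## IV. Discussion and conclusion

One mechanism produces both the restrictions and the examples. Each step of the Parisi function reverses the response of the steps at larger overlap. When a step appears or disappears, those steps begin to retrace their history. This prevents several simultaneous changes from adding up, and it allows the same transitions to be crossed again and again. Similar doubling underlies exponentially long solution paths in complementarity problems [15] and for the Lasso [16].

Several questions remain. We have not classified sequences containing infinite levels, nor treated energies above $e_{\rm typ}$ when $\Gamma>0$. Theorem 2 concerns the variational formula, which we identify with the true LDF only for our examples. Their transitions lie in a narrow energy window, whose width we have not estimated. Finally, we do not know whether $C^d$ bounds the number of transitions in degree $d$ for some constant $C$. By Theorem 4, no subexponential bound is possible.

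## Appendix A: The variational problem

We prove Proposition 1. At $s=0$, part (a) is in [2,3].

**(a)** Since $L(q)\ge(1-q)L(0)$, a bound on $\mathcal Q(L)$ bounds $L(0)$. A minimising sequence therefore has a subsequence converging locally uniformly on $[0,1)$. By Fatou's lemma the limit is a minimiser. It is unique by strict convexity.

Suppose that $v=0$, and choose $r<1$ with $L(r)\le f''(1)^{-1/2}$. Replace $L$ on $[r,1]$ by a tangent line at $r$. This raises $L$ within a range where $f''L+1/L$ decreases, so it lowers $\mathcal Q$ unless $L$ was already affine there. But in that case $\int1/L=\infty$. Hence $v>0$.

If $\tilde L\in\mathcal C_{\tilde s}$, the derivative of $\mathcal Q$ at $L$ in the direction $\tilde L-L$ is

$$
\frac12\Big[-(\tilde v-v)h'(1)+(\tilde s-s)h(0)+\int h\,d(\tilde\mu-\mu)\Big]. \tag{A1}
$$

Taking $\tilde s=s$ and using convexity gives the characterisation (7).

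**(b)** The function $V$ is finite, non-decreasing and convex, hence continuous. Compactness and uniqueness show that $L_s$ is continuous in $s$, locally uniformly on $[0,1)$. This gives the vague continuity of $\mu_s=-L_s''$. Since $\int_0^1L_s^{-2}=f'(1)$, dominated convergence in (6) gives the uniform continuity statement for $h_s$.

By (A1), $h_s(0)/2$ is a subgradient of $V$. Being continuous, it is the derivative. The derivative of $\mathcal Q$ in the direction $L$ equals both $\mathcal Q(L)-\int1/L$ and $sh(0)/2$. This proves (8).

**(c)** The only candidate with $\mu=0$ has $v(v+s)f'(1)=1$. For this candidate,

$$
I_s(q):=\int_0^qL^{-2}=\frac{q}{1/f'(1)+s(v+s)(1-q)}.
$$

For $q<1$ this decreases to zero as $s$ increases. Its function $h$ therefore increases with $s$, so (7) persists once it holds.

Let $\lambda\le f'$ be the tangent to $f'$ at $1$, and fix $r<1$ with $\lambda(r)>0$. For large $s$ we have $I_s(r)<\lambda(r)$, while $I_s(1)=\lambda(1)$. Convexity of $I_s$ gives $I_s\le f'$, and hence $h\ge0$, on $[r,1]$. On $[0,r]$ we have $h\ge f(1)-f(r)-\int_0^1I_s$, which is positive for large $s$.

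**(d)** The function $w=h_{s'}-h_s$ and its derivative vanish at $a$ and at $1$. Two integrations by parts give

$$
\int_a^1(L_{s'}^{-2}-L_s^{-2})(L_{s'}-L_s)\,dq=\int_{(a,1)}w\,d(\mu_s-\mu_{s'})\ge0,
$$

where the inequality follows from (7). The integrand on the left is negative wherever $L_s\ne L_{s'}$. ∎

## Appendix B: An elastic beam resting on pins

Our examples will reduce to the following linear problem.

### 1. Phases of the beam

Let $\mathcal H$ be the space of $u\in H^2[0,1]$ with $u'(0)=u(1)=u'(1)=0$, normed by $\|u''\|_2$. Place *pins* at distinct points $p_1,\dots,p_n\in(0,1)$, with heights $b_j$. For $t\in[-1,1]$, which we call time, let $u_t\in\mathcal H$ minimise

$$
\frac12\int_0^1(u'')^2-tu(0)\qquad\text{subject to }u(p_j)\ge b_j\text{ for all }j.
$$

It depends continuously on $t$, and is characterised by

$$
u''(q)=\text{const}-t(1-q)-\sum_jm_j(1-q\vee p_j), \tag{B1}
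$$

$$
m_j\ge0,\qquad y_j:=u(p_j)-b_j\ge0,\qquad m_jy_j=0. \tag{B2}
$$

We call $m_j$ the force and $y_j$ the clearance at the pin. Equation (B1) makes $y$ an affine function of $(t,m)$. The matrix $\partial y/\partial m$ is the Gram matrix of the evaluations at the pins, so it is positive definite.

A pin is *active* if $m_j>0$, and *critical* if $m_j=y_j=0$. A configuration of pins is *regular* if:

- only finitely many times have a critical pin, and they lie in $(-1,1)$;
- each such time has exactly one critical pin;
- all clearances are positive at $t=1$.

The critical times cut $(-1,1)$ into *phases*. In each phase the active set is constant and $u_t$ is affine in $t$. At a critical time the critical pin changes status, since an affine function cannot have an interior zero and be positive on both sides. Each active set occurs in at most one phase, because its defining inequalities are affine in $t$. The *sequence* of the configuration lists the numbers of active pins as $t$ increases.

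In a phase with an active pin, Lemma 5 applies to $w=\partial_tu_t$ with $\rho=1$ and $K_i=0$. It gives the following rule.

> **(R)** The slope $u_t'$ at the $i$-th active pin from the left is strictly decreasing in $t$ for odd $i$, and strictly increasing for even $i$.

In every phase, $w$ is the unique maximiser of $2w(0)-\int(w'')^2$ among the elements of $\mathcal H$ that vanish at the active pins. The maximum equals $w(0)>0$. At a critical time, on the side where the critical pin is inactive, $w$ does not vanish at that pin. Adding the constraint there strictly lowers the maximum. Hence

$$
\partial_tu_t(0)\text{ is positive and jumps at every critical time.} \tag{B3}
$$

**Lemma 6 (stability).** *Take a regular configuration. Replace its affine map $y(t,m)$ by a map sufficiently close in $C^1$ on a large ball. Then (B2) has a continuous solution path with the same succession of active sets, and with one critical pin at each change. Its critical times, and its branches in $C^1$, are close to the original ones.*

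*Proof.* For each active set $A$ that occurs, solve $y_j=0$ for $j\in A$ and $m_j=0$ for $j\notin A$. The relevant submatrix is invertible. So there is a locally unique solution $m^A(t)$, close in $C^1$ to the affine one.

Suppose that $A$ and $A'=A\cup\{j\}$ are consecutive. The function $y_j(t,m^A(t))$ has one simple zero near the old critical time. There $m^A=m^{A'}$ by uniqueness, so $m_j^{A'}$ has its simple zero at the same time. All other inequalities are strict and persist. ∎

### 2. Splitting a pin

**Lemma 7.** *Take a regular configuration, a pin $p$ of height $b$, and $\sigma\in\mathbb R$. Suppose that every element of*

$$
T=\{t\in[-1,1]:u_t(p)=b,\ u_t'(p)=\sigma\}
$$

*lies inside a phase. Add a pin at $p'=p+d$ with height $b+\sigma d$. For small $d>0$ the new configuration is regular. Its sequence is obtained by replacing the entry $k$ of each phase that meets $T$ by $k,k+1,k$.*

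*In these three phases the active part of the pair is $\{p\}$, $\{p,p'\}$, $\{p'\}$, starting from the side where $u_t'(p)>\sigma$. As $d\to0$, the middle phases shrink to the points of $T$, and the other critical times tend to the old ones. The new solution $u_t^d$ tends to $u_t$ in $\mathcal H$, uniformly in $t$.*

*Proof.* By (R), each phase contains at most one point of $T$. Let $\varphi\ge0$ be a smooth bump equal to one near $p$. For suitable $C$, the function $u_t+Cd\varphi$ satisfies the new constraints, while $u_t^d$ satisfies the old ones. Strong convexity gives $\|u_t^d-u_t\|^2=O(d)$, and hence also convergence in $C^1$.

Testing the Euler–Lagrange equation against bumps shows that the forces at the other pins converge. It also shows that the total force on $\{p,p'\}$ tends to the old force at $p$.

Around each point of $T$ take a small closed interval $J$ inside its phase. Cover the rest of $[-1,1]$ by finitely many closed intervals with non-critical endpoints, each of one of two kinds.

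- *Either $u_t(p)>b$ throughout, or $u_t'(p)>\sigma$ throughout.* Then $u_t$ strictly clears $p'$ for small $d$, so $u_t^d=u_t$.
- *$u_t'(p)<\sigma$ throughout.* Consider the configuration with the pin $p$ replaced by $p'$. By Lemma 6 it has the same phases as the old one, slightly displaced. Its solution has slope less than $\sigma$ on $[p,p']$, so it strictly clears $p$ and equals $u_t^d$.

On an interval $J$, the other pins keep their status and the total force on the pair is positive. At one end of $J$ only $p$ is touched, and at the other only $p'$.

The times in $J$ when $p'$ carries no force form a closed interval, since they are described by affine inequalities. The same holds for $p$. These two intervals are disjoint, so a non-empty open interval separates them, and on it both pins are active. On each outer interval, the clearance of the inactive pin is affine and is positive at the outer end. It therefore vanishes only at the inner end. This proves regularity. The intervals $J$ can be arbitrarily short, which gives the remaining assertions. ∎

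Both constructions below start from one pin at $1/2$ with height $0$. Without pins the solution is $tw$ with $w'=q(q-1)/2$, so $w(1/2)>0$. The starting configuration is therefore regular, with sequence $1,0$.

### 3. Arbitrary sequences

**Proposition 8.** *Every sequence as in Theorem 3 with $k_1=1$ is the sequence of a regular configuration.*

*Proof.* Such a sequence reduces to $1,0$ by repeatedly removing a peak. It is therefore built from $1,0$ by replacements $k\to k,k+1,k$ with $k\ge1$. We must be able to make this replacement in one phase at a time.

Say that a time $t$ inside a phase is *marked* by an active pin $p$ if the pair $(u_t(p),u_t'(p))$ occurs at no other time in $[-1,1]$. We keep a marked time in every phase that has an active pin. This holds initially by (R).

Times close to a marked time $t$ are also marked. By compactness, any repetition of their pair would occur close to $t$, and (R) forbids this.

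Now take a marked time $t$ in the chosen phase, and apply Lemma 7 with $\sigma=u_t'(p)$. Then $T=\{t\}$, so only this phase is split.

For small $d$, any other fixed marked time stays marked, by the same compactness argument and the $C^1$ convergence. If its pin was $p$, we use whichever of $p,p'$ is now active. This covers the unsplit phases and the two outer new ones.

For a time in the middle phase, any repetition of its pair at $p$ must occur in $J$ when $d$ is small. Within $J$, the pin $p$ is touched only during the closures of the adjacent phases $\{p\}$ and $\{p,p'\}$. It has the same rank among the active pins in both. By (R), its slope is strictly monotone across their union. So $p$ marks the middle phase. ∎

### 4. Exponentially long sequences

**Proposition 9.** *For every $n\ge1$, some regular configuration of $n$ pins has $2^n$ phases.*

*Proof.* Suppose that Lemma 7 is applied with $|T|=r\ge1$. We show that it can next be applied at $p'$ with at least $2r$ times.

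Near a point of $T$, follow the slope at $p'$ through the phase $\{p,p'\}$ and then through the phase $\{p'\}$. In the second phase $p'$ has the rank that $p$ had before the split. Its slope therefore decreases, and at the end of $J$ it is below $\sigma$ by a margin independent of $d$. In the first phase its rank is one higher, so its slope increases from an initial value $\sigma_d$. This value tends to $\sigma$ as $d\to0$.

We claim that $\sigma_d$ is the same for all points of $T$. At the initial time $p'$ carries no force, so $u_t^d=u_t$. In the old problem, the restriction of $u_t$ to $[p,1]$ is determined by its value and slope at $p$, since it minimises $\int_p^1(u'')^2$ with these data. Near every point of $T$ this restriction is thus

$$
U+(u_t'(p)-\sigma)W,
$$

with the same functions $U$ and $W$. Here $W(p)=0$ and $W'(p)=1$, so $W(p')>0$ for small $d$. The condition $u_t(p')=b+\sigma d$ then determines the restriction, which proves the claim.

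Every slope slightly above $\sigma_d$ therefore occurs at $p'$, with $p'$ active, twice near each point of $T$. We choose one that avoids the finitely many values taken at critical times and at $t=\pm1$.

Starting with two phases and $r=1$, after $n-1$ splittings we have at least $2+2+4+\dots+2^{n-1}=2^n$ phases. There cannot be more, since each active set occurs at most once. ∎

## Appendix C: From the beam to a spin glass

Fix a regular configuration of $n$ pins and a time $t_0$ inside a phase. We construct a mixture of degree $2n+3$ whose phase sequence is that of the beam on $(t_0,1)$.

This suffices for both theorems. For Theorem 3, prefix the sequence with $1,2,\dots,k_1-1$, apply Proposition 8, and use $t_0$ to discard the prefix. The sequence consisting of $0$ alone is obtained from $1,0$ in the same way. For Theorem 4, use Proposition 9 with $t_0$ in the first phase.

### 1. A mixture with many tangencies

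Put $p_0=0$ and $b_0=u_{t_0}(0)$. For large $c$, consider the marginal logarithmic mixture

$$
\eta(q)=\sum_{r\ge2}\frac{q^r}{rc^r},\qquad\eta''=(c-q)^{-2}.
$$

Let $f_*$ be the polynomial of degree at most $2n+3$ that matches $\eta$ and $\eta'$ at $p_0,\dots,p_n,1$. Its constant and linear terms vanish. Interpolation preserves the terms of degree at most $2n+3$, so its other coefficients are $1/(rc^r)+O(c^{-2n-4})$. For large $c$ they are all positive, and $f_*''>0$ on $[-1,1]$.

The Hermite remainder formula gives

$$
h_*(q):=\eta(q)-f_*(q)=\gamma(q)\,(1-q)^2\prod_{j=0}^n(q-p_j)^2,\qquad\gamma>0\ \text{ on }[-1,1]. \tag{C1}
$$

This is the function (6) for $f_*$ and $L=c-q$.

### 2. The perturbation

Choose a polynomial $\psi$ of degree at most $2n+3$ such that

$$
\psi(p_j)=b_j\quad(0\le j\le n),\qquad\psi'(0)=\psi(1)=\psi'(1)=0.
$$

For small $\varepsilon>0$, $f=f_*+\varepsilon(\psi-b_0)$ is a zero-field mixture of degree $2n+3$. It is convex on $[-1,1]$.

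For small real $a_0,\dots,a_n$, and $r_j$ near $p_j$, consider

$$
L(q)=v+(1+a_0)(1-q)+\sum_{j=1}^na_j(1-q\vee r_j). \tag{C2}
$$

We use (C2) and (6) on all of $[-1,1]$. Solve the equations $h'(1)=0$ and $h'(r_j)=0$ for $v,r_1,\dots,r_n$. At $a=0$, $\varepsilon=0$ the Jacobian is triangular, with diagonal entries $-2\int_0^1L^{-3}$ and $h_*''(p_j)>0$. So there is a local solution, analytic in $(a,\varepsilon)$. Put $r_0=0$.

The values $h(r_j)$ vanish at $(a,\varepsilon)=0$. To first order the displacements of the $r_j$ do not contribute, because $h_*'(p_j)=0$ and $a=0$. The linear part of $h(r_j)$ is therefore $u(p_j)-\varepsilon b_j$, where $u\in\mathcal H$ solves

$$
u''(q)=\frac{2}{(c-q)^3}\Big[\text{const}-\sum_{i=0}^na_i(1-q\vee p_i)\Big].
$$

Now rescale by

$$
(a_0,a_1,\dots,a_n)=\tfrac12c^3\varepsilon\,(t,m_1,\dots,m_n),\qquad y_j=h(r_j)/\varepsilon.
$$

Let $\varepsilon\to0$ and then $c\to\infty$. The map $(t,m)\mapsto(y_0,\dots,y_n)$ converges in $C^1$, on bounded sets, to the beam map $u(p_j)-b_j$ defined by (B1).

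Fix $c$ large and then $\varepsilon$ small. Lemma 6 gives a solution path of (B2) with the same succession of active sets as the beam. By (B3), $y_0$ increases along it and changes sign at a time $t_0'$ close to $t_0$.

### 3. Identification of the minimiser

As $\varepsilon\to0$, $h$ tends to $h_*$ in $C^2[-1,1]$, uniformly along the path. By (C1), $h$ is strictly convex near $p_0,\dots,p_n,1$ and positive elsewhere. Its critical values near those points are $\varepsilon y_0,\dots,\varepsilon y_n,0$. Hence

$$
h\ge0\ \text{ on }[-1,1]\qquad\text{for }t_0'\le t\le1. \tag{C3}
$$

By (7), the function (C2) is the minimiser at $s=1+c^3\varepsilon t/2$. By Proposition 1(b), the time $t_0'$ corresponds to $s_0$. Let $s_1$ correspond to $t=1$. There $\mu=0$, so the solution is RS for all $s\ge s_1$. The phase sequence is therefore the required one.

On each branch $V'=\varepsilon y_0/2$ is analytic, and the explicit RS branch is analytic as well. By (B3) and Lemma 6, $V''$ jumps at each transition. Since $\phi''=2V'+sV''>0$ and $\mathcal L''=1/\phi''$, property 3 follows.

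Multiplying $f$ by a constant only rescales $s$ and $e$. As $c^2f$ is arbitrarily close to $q^2/2$, property 1 follows. Property 2 is proved next.

## Appendix D: The large deviation principle for the examples

Let $f$ be the mixture of Appendix C. By symmetry, $\phi_N(s)=N^{-1}\ln\mathbb E\,e^{s\max H}$. We prove that $\phi_N(s)\to sV(s)$ for every $s>s_0$.

This implies (5). The limit is $C^1$ and strictly convex on $(s_0,\infty)$, and Chernoff's inequality gives the upper bound on the probability. Under the law tilted by $e^{s'\max H}$, the variable $\max H/N$ concentrates at $\phi'(s')$. Letting $s'\downarrow s$ gives the matching lower bound at $e=-\phi'(s)$.

### 1. Upper bound

We use Guerra's interpolation [17] with first parameter $s$, as in [11,12]. Let $q_i,z_i$ describe the minimiser, whose level $k$ is finite. Take a finite subset $A$ of the sphere and a number $z_{k+1}=\beta>z_k$.

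Let $\mathbf Z_0,\dots,\mathbf Z_k$ be independent centred Gaussian vectors in $\mathbb R^N$, independent of $H$, with covariances $\delta_iI$. Here

$$
\delta_i=f'(q_{i+1})-f'(q_i)=\frac1{z_i}\Big(\frac1{L(q_{i+1})}-\frac1{L(q_i)}\Big). \tag{D1}
$$

The second equality holds because $h'$ vanishes at $q_0,\dots,q_{k+1}$. For $0\le\theta\le1$, define

$$
F_k=\frac1\beta\ln\sum_{\mathbf x\in A}e^{\beta\left(\sqrt\theta H(\mathbf x)+\sqrt{1-\theta}\,\mathbf x\cdot\sum_i\mathbf Z_i\right)},\qquad F_{i-1}=\frac1{z_i}\ln\mathbb E_i\,e^{z_iF_i}.
$$

The expectation $\mathbb E_i$ is over $\mathbf Z_i$, and $\mathbb E_0$ is also over $H$. Gaussian integration by parts gives Guerra's identity

$$
\frac2N\,\partial_\theta F_{-1}=\beta C_k(1)-\sum_{i=0}^k(z_{i+1}-z_i)\langle C_i(R)\rangle_i,\qquad C_i(R)=f(R)-Rf'(q_{i+1}).
$$

In $\langle\cdot\rangle_i$, the disorder has weight $\prod_je^{z_j(F_j-F_{j-1})}$, and $R$ is the overlap of two independent samples from the probability vector $\nabla F_i$. The gradient is taken with respect to the energies of the points of $A$.

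Since $f$ is convex on $[-1,1]$, we have $C_i(R)\ge C_i(q_{i+1})$. Summation by parts then gives

$$
\partial_\theta F_{-1}\le-\frac N2\int_0^1z\,q\,f''\,dq.
$$

At $\theta=0$ we use $\mathbf x\cdot\mathbf Z\le N/(2v)+v\mathbf Z^2/2$. By (D1), each step of the recursion is

$$
\frac1{z_i}\ln\mathbb E_i\,e^{z_iL(q_{i+1})(\mathbf y+\mathbf Z_i)^2/2}=\frac{L(q_i)}2\,\mathbf y^2+\frac N2\int_{q_i}^{q_{i+1}}\frac{dq}L.
$$

Let $\beta\to\infty$, and let $A$ increase to a dense set. We obtain

$$
\frac{\phi_N(s)}s\le\frac12\Big[\frac1v+\int_0^1\frac{dq}L-\int_0^1z\,q\,f''\,dq\Big].
$$

Finally, substitute $f''=L^{-2}-h''$. Integration by parts and (7) give

$$
\int_0^1zqL^{-2}\,dq=\frac1v-\int_0^1\frac{dq}L,\qquad\int_0^1zqh''\,dq=sh(0).
$$

By (8), the bound equals $V(s)$.

### 2. Results used for the lower bound

The following hold for zero-field mixtures with $\sum_r2^rg_r<\infty$.

- **(P1)** $\max H/N\to V(0)$ in probability and in mean [2,3]. By (3), $V(0)\ge\int_0^1\sqrt{f''}$.
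- **(P2)** Fix an integer $K$ and $\alpha>0$. With probability tending to one, there are $K$ points with $H/N\ge V(0)-\alpha$ and with pairwise overlaps at most $1/K$ in absolute value [10, Corollary 1.7].
- **(P3)** If the function $h$ at $s=0$ vanishes only at $0$ and $1$, then (5) holds for all $e<e_{\rm typ}$ [10, Section 5]. This is the strictly one-step case, in which $\mathcal L$ is the RS expression of [9].

### 3. Lower bound for $s_0<s\le s_1$

Let $a$ be the smallest atom of $\mu_s$, or $a=1$ if there is none. Put $\xi=f+h_s$ on $[-a,a]$. Then

$$
\xi(0)=h_s(0),\qquad\xi'(0)=0,\qquad\xi''(q)=(L(0)-sq)^{-2}.
$$

So $\xi$ has non-negative Taylor coefficients, and its radius of convergence is close to $c$. A field with covariance $N\xi$ is a zero-field spin glass plus an independent Gaussian constant of variance $Nh_s(0)$.

Extend $H$ to the ball with the covariance (1), and consider the sphere $\mathbf x^2=Na$. By (P1), the expected maximum of the $\xi$-field there is at least $N\int_0^adq/L-o(N)$. Fix $\alpha>0$. By Dudley's entropy bound, restricting to a suitable net $S$ with $|S|\le e^{C_\alpha N}$ loses at most $\alpha N$.

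We have $\xi(a)=f(a)$, and $\xi\ge f$ on $[-a,a]$ by (C3). Apply Slepian's lemma, integrate the Gaussian constant exactly, and apply Jensen's inequality to the rest. This gives

$$
\frac1N\ln\mathbb E\,e^{s\max_SH}\ge\frac{s^2}2h_s(0)+s\int_0^a\frac{dq}L-s\alpha-o(1). \tag{D2}
$$

If $a=1$, this is the required bound by (8).

If $a<1$, we continue outwards by Subag's uniform concentration argument [18]. Fix $\mathbf x\in S$, and take $\mathbf y\perp\mathbf x$ with $\mathbf y^2=N(1-a)$. The field

$$
H(\mathbf x+\mathbf y)-H(\mathbf x)-\nabla H(\mathbf x)\cdot\mathbf y
$$

is, up to a factor $1+o(1)$, a zero-field spin glass in dimension $N-1$. Its mixture is

$$
\hat f(q)=f(a+(1-a)q)-f(a)-(1-a)f'(a)q.
$$

Since $h_s(a)=h_s'(a)=0$, the function $L(a+(1-a)q)/(1-a)$ satisfies (7) for $\hat f$ with the parameter $s$ set to zero. By (8), the limiting maximum for $\hat f$ is $E=\int_a^1dq/L$.

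Let $Y(\mathbf x)$ be the maximum of

$$
\frac1K\sum_{i=1}^K\big[H(\mathbf x+\mathbf y_i)-H(\mathbf x)\big]
$$

over $K$-tuples of such vectors whose normalised pairwise overlaps are at most $1/K$ in absolute value. The linear terms contribute at most $|\nabla H(\mathbf x)|\sqrt{2N/K}$, which is $O(N/\sqrt K)$ with high probability. By (P2), for large fixed $K$ and large $N$, the median of $Y(\mathbf x)$ is at least $N(E-\alpha)$.

Each of these averages has variance at most $CN/K$. Gaussian concentration and a union bound show that the event

$$
B=\{Y(\mathbf x)<N(E-2\alpha)\text{ for some }\mathbf x\in S\}
$$

has probability at most $\exp[N(C_\alpha-K\alpha^2/C')]$. Also $\mathbb E\,e^{2s\max_SH}\le|S|\,e^{2s^2Nf(1)}$. For large $K$, the Cauchy–Schwarz inequality therefore shows that $B$ makes a negligible contribution to the expectation in (D2).

Outside $B$ we have $\max H\ge\max_SH+N(E-2\alpha)$. Letting $\alpha\downarrow0$ and using (8) gives $\liminf\phi_N(s)\ge sV(s)$.

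### 4. Lower bound for $s>s_1$

At $s_1$ all clearances are positive. So $h_{s_1}>0$ on $[-1,1)$, and $h_{s_1}''(1)>0$. For small $\delta>0$, the function

$$
\tilde f=f+h_{s_1}-\delta q^2(1-q)^2
$$

has non-negative Taylor coefficients and no linear term. It dominates $f$ on $[-1,1]$, and agrees with $f$ to first order at $1$.

For the mixture $\tilde f-\tilde f(0)$, the affine function $L_{s_1}$ satisfies (7) at $s=0$, with $h=\delta q^2(1-q)^2$. Hence (P3) applies to this mixture, and it bounds the corresponding $\liminf\phi_N(s)$ from below by (4).

For $s\ge s_1$, this mixture and $f$ have the same RS minimiser. On that minimiser,

$$
\mathcal Q=\frac12\Big[vf'(1)+sf(1)+\int_0^1\frac{dq}L\Big].
$$

The two values of (4) therefore differ by $s^2\tilde f(0)/2$, which is exactly the contribution of the Gaussian constant in $\tilde f$. Slepian's lemma now gives $\liminf\phi_N(s)\ge sV(s)$ for $f$. This completes the proofs of Theorems 3 and 4. ∎

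## References

1. A. Crisanti and H.-J. Sommers, The spherical $p$-spin interaction spin glass model: the statics, Z. Phys. B **87**, 341 (1992).
2. W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, Commun. Math. Phys. **350**, 129 (2017).
3. A. Jagannath and I. Tobasco, Low temperature asymptotics of spherical mean field spin glasses, Commun. Math. Phys. **352**, 979 (2017).
4. A. Jagannath and I. Tobasco, Bounds on the complexity of replica symmetry breaking for spherical spin glasses, Proc. Amer. Math. Soc. **146**, 3127 (2018).
5. A. Auffinger and Q. Zeng, Existence of two-step replica symmetry breaking for the spherical mixed $p$-spin glass at zero temperature, Commun. Math. Phys. **370**, 377 (2019).
6. P. M. Aronow and P. Lopatto, Replica symmetry breaking at arbitrary depth, arXiv:2609.05317.
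7. Y. V. Fyodorov and P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, J. Stat. Phys. **154**, 466 (2014).
8. A. Dembo and O. Zeitouni, Matrix optimization under random external fields, J. Stat. Phys. **159**, 1306 (2015).
9. B. Lacroix-A-Chez-Toine, Y. V. Fyodorov and P. Le Doussal, Replica-symmetry breaking transitions in the large deviations of the ground-state of a spherical spin-glass, arXiv:2306.11927.
10. B. Huang and M. Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495.
11. H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, One-sided large deviations for the ground-state energy of spin glasses, arXiv:2603.06368.
12. M. Talagrand, Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis, J. Stat. Phys. **126**, 837 (2007).
13. G. Birkhoff and C. de Boor, Error bounds for spline interpolation, J. Math. Mech. **13**, 827 (1964).
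14. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. **84**, 497 (1996).
15. K. G. Murty, Computational complexity of complementary pivot methods, Math. Programming Study **7**, 61 (1978).
16. J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, Proc. 29th International Conference on Machine Learning (2012).
17. F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Commun. Math. Phys. **233**, 1 (2003).
18. E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.
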